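\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hK}{\widehat K}

\title{Near-Optimal Discovery of Arbitrary Permutation Subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of a function of $n$ variables that is invariant under an
unknown subgroup $H$ of $S_n$. A learner that is told $H$ needs about $K$ queries,
where $K$ is the number of orbits of $H$ on the inputs. We show that a learner that
is told nothing needs only $K^{1+\delta}$ membership and equivalence queries, and
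only $K^{1+\delta}$ time, once the alphabet exceeds a constant depending on
$\delta$. This holds for every $n$, every subgroup and every invariant function.
Within the same query bound, the full symmetry group is recovered exactly in time
$K^{O(1)}$. As a consequence, Lipschitz functions on $[0,1]^n$ with unknown
symmetry can be learned in time almost linear in the number of evaluations needed
when the symmetry is known. The proof rests on a structure theorem: up to index
$K^{\delta}$, every permutation group is a direct product of groups that shuffle
many small blocks of coordinates.
\end{abstract}

\section{INTRODUCTION}

\subsection{Background}
Symmetry reduces the amount of data needed for learning. If each of $n$ coordinates
takes $q$ values, a general function has $q^n$ values to be learned. A function
invariant under $H\le S_n$ has one value for each orbit of $H$. The number $K$ of
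orbits can be exponentially smaller than $q^n$. For instance, it is polynomial in
$n$ when $q$ is fixed and the input is an unordered set of points of fixed dimension.

\subsection{Known and Unknown Symmetry}
\citet{karjol23} asked how to learn an $H$-invariant function when $H$ is unknown.
They regarded the general problem as intractable, and gave architectures that
express the subgroups $S_k$, $\mathbb Z_k$ and $D_{2k}$ when the family is known
in advance. The question behind their work is whether the benefit of a symmetry
can be obtained efficiently without knowing it. Enumeration does not answer this
question, since there can be $n^{\Omega(n)}$ candidate subgroups even when $K$ is
polynomial in $n$.

\subsection{Contributions}
We answer the question for learners that may choose some of their inputs. For every
$\delta>0$ there is a constant $q_0$, independent of $n$ and $H$, such that the
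following hold for $q\ge q_0$.
\begin{itemize}
\item Every $H\le S_n$ has a normal subgroup of index at most $K^\delta$ that is a
direct product of groups $(L\wr S_m)'$ with small blocks
(Theorem~\ref{thm:structure}).
\item Every $H$-invariant function can be learned exactly in expected time
$K^{1+\delta}$, with no information about $H$ or $K$ (Theorem~\ref{thm:main}).
A learner that knows $H$ needs $K/2$ queries.
\item The full symmetry group of the function can be found with $K^{1+\delta}$
queries in time $K^{O(1)}$ (Theorem~\ref{thm:recover}).
\item Lipschitz functions on $[0,1]^n$ are learned at the same near-optimal cost,
under any input distribution (Corollary~\ref{cor:lip}).
\end{itemize}
Chosen inputs cannot be dispensed with. Without them, a hidden $S_k$ is already
cryptographically hard (Section~\ref{sec:opt}).

\section{PRIOR WORK}

\subsection{Learning with a Known Group}
\citet{zaheer} and \citet{maron} study networks that are invariant under $S_n$ and
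its subgroups. \citet{tj} and \citet{siegel} quantify the gain from a known group
in estimation and in approximation.

\subsection{Automatic Symmetry Discovery}
\citet{karjol24} combine the symmetric, cyclic and dihedral families in one
architecture and search over it with a bandit algorithm. The closest general
guarantee is due to \citet{soleymani}. They recover an unknown $H\le G$ from noisy
random samples, for a randomly drawn invariant target, in time polynomial in the
index $|G:H|$. \citet{tw} use a similar bounded-index assumption for dynamical
systems. The index is exponential already for $S_{n/2}\times S_{n/2}\le S_n$,
whereas $K\le(n+1)^{2q}$. We use a stronger form of access to the target, and need
no assumption on the index or on the target. \citet{bcj} study the learning of
functions that are symmetric in an unknown set of variables. We know of no earlier
algorithm for general $H$ whose running time is polynomial in $K$.

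\subsection{Groups with Few Orbits}
\citet{ck} and \citet{bbt} bound the circuit complexity of an invariant Boolean
function in terms of the number of orbits. \citet{bp} show that few orbits force
large alternating composition factors. Theorem~\ref{thm:structure} continues this
line and determines the orbit count up to $1+\delta$ in the exponent. It uses
classical tools: structure forests, Bochert's commutator trick, and the
single-headed subnormal subgroups of \citet{wielandt}. Localizing an alternating
quotient is also central in \citet{babai}. Our counting arguments adapt the
shattering lemma of \citet{natarajan}, the region growing of \citet{seymour} (used
for negative weights by \citealp{bnw}), and the proof of the isolation lemma by
\citet{tashma}.

\section{PRELIMINARIES}
Let $\Sigma=\{0,\dots,q-1\}$. Logarithms are to base $2$. We write $G'$ for the
commutator subgroup of $G$, and $G^\Delta$ for the group induced on an invariant
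set $\Delta$. A \emph{pattern} on a set of coordinates is an assignment of symbols
to them.

\begin{enumerate}
\item \textbf{Orbits.} For $G\le\Sym(\Omega)$, let $K(G)$ be the number of orbits
on $\Sigma^\Omega$. If $G\le H$, then $K(H)\le K(G)\le|H:G|\,K(H)$. For disjoint
invariant sets $\Delta_i$ we have $K(G)\ge\prod_iK(G^{\Delta_i})$. If
$|\Delta|=b$, then
\begin{equation}\label{eq:basic}
K(G^\Delta)\ge\binom{b+q-1}{b}=\prod_{i=1}^b\Bigl(1+\frac{q-1}{i}\Bigr)
\ge(b+1)^{\log q},
\end{equation}
because $(1+x)^{\log q}\le1+(q-1)x$ on $[0,1]$.

\item \textbf{Queries} \citep{angluin}\textbf{.} A membership query returns $f(x)$.
An equivalence query either confirms that the current hypothesis equals $f$, or
returns an arbitrary counterexample. The hypothesis is a data structure held by
the learner, and posing a query does not require copying it. Labels are stored and
compared at unit cost.

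\item \textbf{Simple quotients.} Let $\varphi$ map $G$ onto a nonabelian simple
group $S$. If two normal subgroups map onto $S$, then so does their commutator, and
hence their intersection. So there is a smallest such normal subgroup, denoted
$G[\varphi]$. If $R\trianglelefteq G$ maps onto $S$, then $R[\varphi]$ is normal
in $G$, so it equals $G[\varphi]$. By induction, $G[\varphi]$ lies in every
subnormal subgroup that maps onto $S$. The intersection property also shows that
several such maps with distinct kernels are jointly surjective.

\item \textbf{Wreath products.} For $L\le S_r$, the group $W=L\wr S_m$ acts on $m$
blocks of size $r$. Its subgroup $W'$ consists of the elements
$(\lambda_1,\dots,\lambda_m;\sigma)$ with $\sigma$ even and
$\lambda_1\cdots\lambda_m\in L'$. Thus $|W:W'|=2|L:L'|$.

\item \textbf{Cited results.}
\begin{itemize}
\item A primitive group of degree $m$ that does not contain $A_m$ has order at most
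$4^m$ \citep{ps}.
\item A graph on $k$ vertices with average degree at least $d>2$ has a cycle of
length at most $2\log k/\log(d-1)+2$ \citep{ahl}.
\item The coset of isomorphisms between two vertex-coloured hypergraphs on $v$
vertices can be computed in time $2^{O(v)}$ \citep{luks}.
\item Orders, membership, orbits, point stabilizers, normal closures and commutator
subgroups of permutation groups can be computed in polynomial time \citep{seress}.
\end{itemize}
\end{enumerate}

\section{PROPOSED WORK}

\subsection{Problem statement}
We are given $n$, $q$ and query access to $f:\Sigma^n\to Y$. Let $H=\Aut(f)$ be the
group of all coordinate permutations that preserve $f$, and let $K=K(H)$. The goal
is to find $f$ and $H$. If $f$ is invariant under a group $G$, then $K\le K(G)$, so
our bounds also hold with $K(G)$ in place of $K$.

We first show that almost all of $H$ consists of permutations of small blocks. The
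learner does not try to identify these blocks. It simplifies each input by local
rewriting rules, and discards a rule when a counterexample refutes it. We then show
that few inputs cannot be simplified. The group is recovered after $f$ has been
learned.

\subsection{Thin groups}
Fix an even integer $a\ge32$ and assume $q\ge2^{16a^2}$. A group $P\le S_n$ is
\emph{thin} if
\begin{itemize}
\item its support $\Delta$ splits into blocks $B_1,\dots,B_m$ of size $r$, with
$m\ge(2r)^a$;
\item $P$ permutes the blocks as $A_m$; and
\item every proper normal subgroup of $P$ maps each block to itself.
\end{itemize}
A \emph{thin factor} of $H$ is a thin subnormal subgroup. A \emph{triple} is a
permutation that is supported on three blocks and permutes them cyclically.

Any group $G$ that permutes $m\ge(2r)^a$ blocks of size $r$, with union $\Delta$,
satisfies
\begin{equation}\label{eq:many}
K(G^\Delta)\ge m^{ar^8}.
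\end{equation}
Indeed, by \eqref{eq:basic} a block can carry more than $u=(2r)^{a/2}\le\sqrt m$
different multisets of symbols. Hence
$K(G^\Delta)\ge\binom{m+u}{u}\ge m^{u/2}$.

\begin{lemma}\label{lem:thin}
Let $P$ be thin. The blocks can be identified with $[r]$ so that the following hold
for some $L\le S_r$.
\begin{enumerate}
\item[(a)] $P=(L\wr S_m)'$. Moreover, $P$ is perfect and is generated by its triples.
\item[(b)] The block containing $\omega\in\Delta$ is the union of those orbits of
the stabilizer $P_\omega$ on $\Delta$ that have fewer than $\sqrt{|\Delta|}$ points.
\item[(c)] If $g=(g_1,\dots,g_m)\in S_r^m$ normalizes $P$, then $g_jg_i^{-1}\in L$
for all $i,j$. Every coset of $P$ in its normalizer in $\Sym(\Delta)$ contains an
element $(g_1,g_2,\dots,g_2)$, possibly composed with the exchange of the first two
blocks. In particular, there are at most $2\,r!^2$ cosets.
\end{enumerate}
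\end{lemma}

\begin{proof}
(a) Let $I\subseteq[m]$ with $|I|>\max(r,4)$, and let $P_I$ be the preimage of
$\Alt(I)$ in $P$. For $j\notin I$, the kernel of the action of $P_I$ on $B_j$ has
index at most $r!<|\Alt(I)|$, so it maps onto $\Alt(I)$. So does the intersection
of these kernels, which is supported on the blocks in $I$. Take two such sets $I$
that share exactly one block, and for each an element supported on it that moves
the shared block. Their commutator is a triple. By conjugation, every $3$-cycle of
blocks is induced by a triple of $P$. The triples generate a normal subgroup, which
must be $P$. Likewise $P'=P$.

Put $t_1=1$. For $i>1$ choose a triple $t_i\in P$ with $t_iB_1=B_i$, and use it to
identify $B_i$ with $B_1$. Let $L$ be generated by the restrictions to $B_1$ of the
elements $t_j^{-1}tt_i$, where $t\in P$ is a triple and $tB_i=B_j$ with $i\ne j$.
Then $P\le W=L\wr S_m$, and so $P=P'\le W'$.

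Each $t_j^{-1}tt_i$ is supported on $B_1$ and at most five other blocks. After
multiplying by triples on five such blocks, we may assume that it fixes every
block. Conjugating by triples that avoid $B_1$ moves the five blocks to any other
five. Taking products, we obtain for every $\lambda\in L$ an element $g\in P$ that
fixes every block, acts as $\lambda$ on $B_1$, and is otherwise supported on five
prescribed blocks.

Commutators of two such elements, with disjoint sets of five, show that $P$
contains $L'$ acting on $B_1$ alone. Hence $P$ contains $(L')^m$. Now let $t$ be a
triple that avoids the five blocks of $g$ and maps $B_1$ to $B_c$. Then
$gtg^{-1}t^{-1}$ acts as $\lambda$ on $B_1$, as an $L$-conjugate of $\lambda^{-1}$
on $B_c$, and trivially elsewhere. Therefore $P$ contains $W'\cap L^m$, and $P=W'$.

(b) The orbits inside the block of $\omega$ have at most $r$ points. The triples
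that avoid this block show that the other orbits have at least $m-1$ points.

(c) The group $P$ contains the elements $(1,\dots,1;\sigma)$ with $\sigma$ even.
Conjugating them by $g$ gives $g_jg_i^{-1}\in L$. By (b) the normalizer permutes
the blocks. Modulo $P$ and one exchange of blocks, an element of the normalizer
therefore lies in $S_r^m$. Multiplying it by a suitable element of $W'\cap L^m$
makes $g_2=\dots=g_m$.
\end{proof}

\begin{lemma}\label{lem:nested}
Two thin factors of $H$ either have disjoint supports, or one contains the other.
\end{lemma}

\begin{proof}
Suppose that neither of $P,\tilde P$ contains the other. Let
$G=\langle P,\tilde P\rangle$, and let $R$ be the normal closure of $\tilde P$ in
$G$. Since $\tilde P$ is a proper subnormal subgroup, $R\ne G=PR$. So $P\cap R$ is
a proper normal subgroup of $P$, and the action $\varphi:P\to A_m$ extends to $G$
with $R$ in its kernel. Now $G[\varphi]\le P$, and thinness gives
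$P=G[\varphi]\trianglelefteq G$.

By Lemma~\ref{lem:thin}(b), $\tilde P$ permutes the blocks of $P$. This action
commutes with $A_m$, since $[P,\tilde P]\le P\cap R$, so it is trivial. If the
supports meet, an orbit of $\tilde P$ with at least $\tilde m$ points lies in a
block of $P$, and $\tilde m\le r$. By symmetry $m\le\tilde r$. These inequalities
contradict $r<m$ and $\tilde r<\tilde m$.
\end{proof}

\subsection{The structure of an arbitrary subgroup}
Let $N=N(H)$ be generated by the thin factors of $H$. By the two lemmas, $N$ is a
perfect normal subgroup of $H$. It is the direct product of the maximal thin
factors, and these have disjoint supports.

\begin{theorem}[Structure]\label{thm:structure}
Let $a\ge32$ be even and $q\ge2^{16a^2}$. Every permutation group $H$ satisfies
$|H:N(H)|\le K(H)^{3/a}$.
\end{theorem}

\begin{proof}
On each orbit of $H$ choose a maximal chain of block systems. Its blocks form a
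tree whose leaves are points. The children of an inner node $v$ have equal size,
there are at least two of them, and the stabilizer of $v$ permutes them primitively.

\emph{Step 1: descending through the trees.} We maintain a subnormal subgroup $G$
of $H$ and a \emph{frontier}, which is a partition of the domain into $G$-invariant
nodes. Initially $G=H$ and the frontier consists of the roots. To \emph{expand} a
node is to replace it by its children. Repeatedly apply the first applicable rule
below. Here $v$ is an inner node of the frontier, with $m$ children.
\begin{enumerate}
\item If $G$ induces a group of order at most $4^m$ on the children of $v$, replace
$G$ by the kernel and expand $v$.
\item If $G$ induces $S_m$ on them, replace $G$ by the preimage of $A_m$.
\item If rules 1 and 2 apply nowhere, then $G$ induces $A_m$ with $m\ge7$ at every
$v$. This follows from \citet{ps}, as the induced group is subnormal in a primitive
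group. Group the nodes $v$ into \emph{strips} according to the kernel of this
action. Since $\Aut(A_m)=S_m$, the children of the nodes in a strip can be matched
equivariantly. The union of the strip thus splits into $m$ blocks of size
$r=\sum_vb_v$, where $b_v$ is the size of a child of $v$. If some strip has
$m<(2r)^a$, replace $G$ by its kernel and expand all its nodes.
\end{enumerate}
Rule 2 is used at most once per node, so the process stops.

Rule 3 adds at most $m\log m\le am\log(2r)\le am\sum_v\log(2b_v)$ to $\log|H:G|$.
So rules 1 and 3 cost at most $a\log(2|v|)$ for each node $v$ that they bring into
the frontier. Including rule 2, we get $\log|H:G|\le2a\sum_v\log(2|v|)$, where the
sum runs over the nodes of the final frontier and their ancestors.

Share each term among the final nodes $u$ below $v$, in proportion to $|u|$. The
$i$-th ancestor of $u$ has size at least $2^i|u|$. So $u$ receives at most
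\[
\sum_{i\ge0}2^{-i}\bigl(\log(2|u|)+i\bigr)\le4\log(2|u|)\le8\log(|u|+1).
\]
By \eqref{eq:basic},
\begin{equation}\label{eq:HG}
|H:G|\le\prod_u(|u|+1)^{16a}\le K(G)^{16a/\log q}\le K(G)^{1/a}.
\end{equation}

\emph{Step 2: separating the strips.} Let $\Delta_i$ be the unions of the final
strips, with actions $\varphi_i:G\to A_{m_i}$ and $m_i\ge(2r_i)^a$. The group $G$
fixes all other points. Say that $j$ \emph{depends} on $i\ne j$ if the pointwise
stabilizer of $\Delta_i$ in $G$ lies in $\ker\varphi_j$.

If $j$ depends on no $i$, then $P_j=G[\varphi_j]$ lies in all these pointwise
stabilizers. It is therefore supported on $\Delta_j$, and it is a thin factor of
$H$. Lemma~\ref{lem:thin}(c) gives $|G^{\Delta_j}:P_j|\le2\,r_j!^2$.

Next fix $i$, and let $J$ be the set of those $j$ that depend on $i$. The group
$Z=\ker\varphi_i$ maps onto $\prod_{j\in J}A_{m_j}$. For a block $B$ of $\Delta_i$,
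let $Z_B\trianglelefteq Z$ be the pointwise stabilizer of $B$ in $Z$. For $j\in J$,
the intersection of the $Z_B$ lies in $\ker\varphi_j$, so one of them does. They
are conjugate in $G$, so all of them do. Hence
\[
\prod_{j\in J}2^{m_j}\le\prod_{j\in J}|A_{m_j}|\le|Z:Z_B|\le r_i!\le2^{r_i^2}.
\]
It follows that $\sum_{j\in J}|\Delta_j|\le\sum_{j\in J}m_j^2\le r_i^4$, and that
$\prod_{j\in J}|\Delta_j|!\le2^{r_i^8}$.

Let $N_0\le N$ be the product of the groups $P_j$ found above. Since $G$ embeds in
$\prod_iG^{\Delta_i}$, inequality \eqref{eq:many} gives
\[
|G:N_0|\le\prod_i2\,r_i!^2\,2^{r_i^8}\le\prod_im_i^{r_i^8}\le K(G)^{1/a}.
\]
Finally, \eqref{eq:HG} and $K(G)\le|H:G|K(H)$ give $K(G)\le K(H)^{a/(a-1)}$. Thus
$|H:N_0|\le K(H)^{2/(a-1)}\le K(H)^{3/a}$.
\end{proof}

From now on, $\eta>0$ is a sufficiently small constant with $1/\eta$ an integer,
$a=4/\eta^2$, and $q$ is sufficiently large in terms of $\eta$. Constants in
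$O(\cdot)$ are absolute unless they carry a subscript. Terms $o(\cdot)$ refer to
$q\to\infty$, uniformly in everything except $\eta$.

The \emph{cells} of $H$ are the supports of its maximal thin factors, together with
the single points fixed by $N$, which we call trivial cells. Table~\ref{tab} lists
the parameters of a nontrivial cell with thin factor $P=W'$, where $W=L\wr S_m$.
For a trivial cell put $\kappa=q$.

\begin{table}[h]
\centering
\caption{Parameters of a cell}\label{tab}
\begin{tabular}{|ll|}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
$m,\ r$ & number and size of the blocks\\
$k=K(L)$ & number of \emph{types}, that is, $L$-orbits of patterns on a block\\
$\kappa=\binom{m+k-1}{m}$ & number of \emph{histograms} of types, equal to $K(W)$\\
$\mu$ & $\min(m,k)$\\
$\alpha$ & order of the abelian group $W/P$\\
\hline
\end{tabular}
\end{table}

Applying Theorem~\ref{thm:structure} to $H$, and then to $L$ (where
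$N(L)\le L'$), gives the first two of the following bounds:
\begin{equation}\label{eq:cells}
\prod_{\text{cells}}\kappa\le K(N)\le K^{1+3/a},\qquad
\alpha\le2k^{3/a},\qquad k\ge q,\qquad(2r)^a\le\mu\le1+\log\kappa .
\end{equation}
The others follow from \eqref{eq:basic} and $\kappa\ge2^{\min(m,k-1)}$.

\subsection{Counting stable points}
A \emph{subcube} $(V,z)$ is the set of strings that agree with a fixed pattern $z$
outside $V\subseteq[n]$. A pattern is \emph{admissible} if it agrees with $z$
wherever both are defined. Fix integers $s$ and $Q$. A \emph{move} replaces one
specified pattern by another on a specified set of at most $s$ coordinates of $V$.
It is \emph{valid} if it preserves $f$ at every point of the subcube where it applies.

Write symbols in binary. A \emph{cost function} $c$ gives a price in
$\{1,\dots,Q\}$ to each of the two values of each bit of each coordinate in $V$.
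The cost of a pattern is the sum of its prices. We call $c$ \emph{generic} if every
move changes the cost. A point of the subcube is \emph{stable} if no valid move
lowers its cost.

For a nontrivial cell $\Delta$, call $g\in P$ \emph{short} if it is supported on
blocks of total size at most $s$. Let $\M$ be the set of admissible patterns $x$ on
$\Delta$ for which no short $g$ makes $gx$ admissible and cheaper. Such a $g$ would
define a valid move, so every stable point restricts to a member of $\M$. The set
$\M$ depends only on the prices inside $\Delta$. For generic $c$ we have:
\begin{quote}
$(\ast)$ Let $I$ be a set of blocks of total size at most $s$. If the restrictions
to $I$ of two members of $\M$ are related by an element of $P$ supported on $I$,
then these restrictions are equal.
\end{quote}
Otherwise the costlier restriction could be replaced by the cheaper one.

We need two standard facts. A \emph{box} in a product of finite sets consists of a
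set of positions and two distinct values at each of them. A family \emph{shatters}
the box if every combination of these values occurs in it.

\begin{lemma}\label{lem:tools}
(a) A family $\mathcal F$ shatters at least $|\mathcal F|$ boxes.

(b) If $d\ge2+\log m$, one can delete $O(m\log^2m/d)$ vertices from any digraph on
$m$ vertices so that every remaining strong component has diameter at most $d$.
\end{lemma}

\begin{proof}
(a) Split $\mathcal F$ by the value at the last position and use induction. A box
shattered by $t\ge1$ of the parts yields $1+\binom t2\ge t$ boxes shattered by
$\mathcal F$.

(b) Suppose that the distance from $u$ to $v$ in a strong component exceeds $d$.
Within this component, the out-ball of $u$ and the in-ball of $v$ of radius
$\lfloor d/2\rfloor$ are disjoint. One of them contains at most half of the
component. Some layer of it has size $O(\log m/d)$ times that of the ball inside
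the layer. Delete this layer, charge it to the inner ball, and repeat. The strong
component of a charged vertex at least halves, so each vertex is charged at most
$\log m$ times.
\end{proof}

Put $s(\Delta)=r$ if $k\ge m^{1/\eta}$, and $s(\Delta)=\mu^{1-\eta}$ otherwise.

\begin{lemma}\label{lem:count}
Suppose that $s\ge s(\Delta)$ and $Q\ge\mu$.
\begin{enumerate}
\item[(i)] If $k\ge m^{1/\eta}$ and $c$ is generic, then $|\M|\le\kappa^{1+O(\eta)}$.
\item[(ii)] If $m\ge k^{1+\sqrt\eta}$ and $c$ is generic, then
$|\M|\le\min\bigl\{\kappa^{1+O(\sqrt\eta)},\ (k(|V|+1))^{2k}\bigr\}$.
\item[(iii)] In the remaining range, $\mathbb E|\M|\le\kappa^{1+\eta}$ for
independent uniform prices.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By $(\ast)$, on each block at most one pattern from each $L'$-orbit occurs. So
$|\M|\le(\alpha k)^m\le k^{(1+\eta)m}$, whereas $\kappa\ge(k/m)^m\ge k^{(1-\eta)m}$.

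In the other two cases $q\le k\le\mu^{1/\eta}$. So $\mu$ is large, and
\eqref{eq:cells} gives $r\alpha\le\mu^\eta$. Let $\ell=\lfloor\mu^{1-2\eta}\rfloor$.
Then any $\alpha\ell$ blocks have total size at most $s$. By the pigeonhole
principle in $W/P$, among any $\alpha$ elements of $W$ some nonempty subfamily has
its product in $P$.

(ii) Here $\mu=k$. Regard blocks as positions and patterns as values, and consider
a box shattered by $\M$. Form a multigraph on the $k$ types, with one edge for each
block of the box, joining the types of its two patterns. Loops and pairs of
parallel edges count as cycles.

Suppose that the box has at least $(1+2\eta)k$ blocks. As long as $(1+\eta)k$ edges
remain, there is a cycle of length $O(\eta^{-1}\log k)\le\ell$. Removing cycles one
at a time, we obtain $\alpha$ edge-disjoint cycles of this length. The two
orientations of a cycle select two different patterns on its blocks with the same
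histogram. These are related by an element of $W$ supported on those blocks. The
product of some of these $\alpha$ elements lies in $P$. Since the box is shattered,
this contradicts $(\ast)$.

So every shattered box has fewer than $(1+2\eta)k$ blocks, and all of them meet
$V$. By $(\ast)$, the number of restrictions of $\M$ to a given set of at most
$\ell$ blocks is at most $\alpha\binom{\ell+k}{\ell}\le k^{3\eta\ell}$. Split the
blocks of a box into such sets. A shattered box is specified by two restrictions,
so there are at most $k^{12\eta k}$ shattered boxes on a given set of blocks.
Lemma~\ref{lem:tools}(a) now gives
\[
|\M|\le k^{12\eta k}\sum_{i<(1+2\eta)k}\binom{\min(m,|V|)}{i}.
\]
The sum is at most $(|V|+1)^{2k}$, and also at most $(em/k)^{(1+2\eta)k}$. Both
claims follow, since $\kappa\ge(m/k)^{k-1}$ and $k\le(m/k)^{1/\sqrt\eta}$.

(iii) Here $m\le\mu^{1+\sqrt\eta}$, and a block has
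$b=r\lceil\log q\rceil\le\mu^{2\eta}$ bits. Put $d=\lfloor\sqrt\mu\rfloor$ and
$E=\lceil Q\mu^{-1/3}\rceil\le2Q\mu^{-1/3}$.

Given $c$ and $x\in\M$, form a digraph on the blocks, with loops allowed. There is
an arc $i\to j$ if block $i$ has an admissible pattern of the type that $x$ has on
block $j$. Its weight is the least cost of such a pattern minus the cost of $x$ on
block $i$, so it is at most $bQ$. A cycle of negative weight gives an element of
$W$, supported on its blocks, that maps $x$ to a cheaper admissible pattern.

Since $x\in\M$, there cannot be $\alpha$ vertex-disjoint negative cycles of length
at most $\ell$. Delete the vertices of a maximal disjoint family of them, and then
apply Lemma~\ref{lem:tools}(b). The set $D$ of deleted blocks satisfies
\[
|D|\le\mu^{1-\eta}/r+O(m\log^2m/d).
\]
Describing a block and a pattern on it takes $O(\log m+b)$ bits. Hence there are
only $2^{o(\mu)}$ possibilities for $(D,x|_D)$.

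Every remaining cycle has mean weight greater than $-E$. This is clear for cycles
of length at most $\ell$. A longer cycle has a segment of $\ell-d$ arcs whose mean
weight is at most that of the cycle. Close this segment by a path of at most $d$
arcs. The resulting closed walk splits into cycles of length at most $\ell$, so its
weight is nonnegative. The mean weight is therefore at least $-dbQ/(\ell-d)>-E$.

Let $c'$ arise from $c$ by subtracting $E$ from every price used by $x$. Let
$y\ne x$ be admissible, have the histogram of $x$, and agree with $x$ on $D$. The
$h$ blocks where $y$ differs from $x$ carry the same multiset of types in both
patterns, so they split into cycles of the remaining digraph. Hence
$c(y)-c(x)>-Eh$. Each of these blocks contains a changed bit, so $c'(y)>c'(x)$.

Thus $c'$, $D$, $x|_D$ and the histogram determine $x$ as a unique minimizer, and
then they determine $c$. There are at most $2mb$ prices in $\Delta$, and each takes
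at most $Q+E$ values under $c'$. Counting the pairs $(c,x)$ gives
\[
\mathbb E|\M|\le\kappa\,2^{o(\mu)}(1+E/Q)^{2mb}=\kappa\,2^{o(\mu)}
\le\kappa^{1+\eta},
\]
where we used $mb\mu^{-1/3}=o(\mu)$ and $\kappa\ge2^{\mu-1}$.
\end{proof}

\subsection{The learning algorithm}
Small cells may need moves that are too long to enumerate among all $n$
coordinates. The algorithm therefore treats the large cells first, and then
recurses on a small set of coordinates that it finds from the counterexamples.

A run has two parameters: a guess $\hK=2^\Lambda\ge(n+1)^{\log q}$ and an offset
$j\in\{0,\dots,1/\eta-1\}$. Put
\[
\rho=\eta^{1/\eta},\qquad n_0=n^{\eta^{-j}},\qquad n_{t+1}=n_t^{\,\rho},\qquad
w_t=\lceil\Lambda n_{t+1}\rceil,\qquad Q=\lceil2\hK^\eta\rceil .
\]
Let $T$ be the least $t$ with $n_{t+1}<\Lambda^2$. The hypothesis is a tree of
depth at most $T$. Each node has a subcube $(V,z)$, and the root has $V=[n]$.

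\begin{enumerate}
\item \textbf{Creating a node.} Set
$s=\lfloor\eta\Lambda/\log((|V|+1)q^2)\rfloor$, so that there are at most
$\hK^\eta$ moves. Draw uniform prices until $c$ is generic. Each attempt succeeds
with probability at least $1/2$. List all moves that lower the cost.

A node at depth $T$ holds a table of labels, initially empty. A node at smaller
depth holds a set $V'\subseteq V$, initially empty, and a threshold $\theta$,
initially $2$. Each of its children is indexed by a \emph{key}, which is a pattern
on $V\setminus V'$. The subcube of the child has free set $V'$ and is fixed
elsewhere by $z$ and the key.

\item \textbf{Prediction.} Start at the root with the input. At each node apply
listed moves, in a fixed order of preference, until none applies. Call the result
$y$. At depth $T$ return the table entry for $y$. At smaller depth pass $y$ to the
child with key $y|_{V\setminus V'}$. If the entry or the child is missing, return
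a default label.

\item \textbf{Update.} Given a counterexample, query $f$ at every point visited by
its prediction. If some move changed the value of $f$, delete it from the list of
its node. Otherwise an entry or a child was missing, and we create it.

\item \textbf{Restart.} Suppose that a node at depth $t$ reaches $\theta$ children.
For a uniformly random key, let $h_i$ be the entropy of coordinate $i$ conditional
on the earlier coordinates. Add to $V'$ every $i$ with $h_i\ge1/w_t$, and no $i$
with $h_i<1/(2w_t)$; the gap allows for rounding. Discard all children. If this is
restart number $w_t+1$ with the current $\theta$, double $\theta$ and reset $V'$
to the empty set.
\end{enumerate}

Valid moves are never deleted, so each $y$ is stable at its node. Costs are
integers of size at most $nQ\lceil\log q\rceil$, and $n,\log q\le\hK^\eta$. Hence a
prediction or an update takes $\hK^{O(\eta)}$ expected time and queries. Restarts
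fit within this bound when they are charged to the discarded children.

\begin{lemma}\label{lem:run}
If $\hK\ge K(N)$, then for some offset $j$ the expected number of counterexamples
is at most $\hK^{1+O(\sqrt\eta)}$, however they are chosen.
\end{lemma}

\begin{proof}
By \eqref{eq:cells} there are at most $\Lambda$ cells, and each nontrivial cell has
$\mu\le\Lambda+1\le Q$. For $t<T$, call a cell \emph{$t$-large} if
$|\Delta|\ge n_{t+1}$. The other cells contain at most $w_t$ coordinates in total.

A $t$-large cell has $\Lambda^2\le|\Delta|\le m^{1+1/a}$. Therefore
$k=\mu\le\Lambda+1$ and $m/k\ge|\Delta|^{1/3}$. So the cell falls under
Lemma~\ref{lem:count}(ii), and
\begin{equation}\label{eq:large}
|\Delta|^{k}\le\kappa^4\le\hK^4 .
\end{equation}
Let $\beta_t(\Delta)=\min\{\kappa^{1+C_0\sqrt\eta},n_t^{12k}\}$, where $C_0$ bounds
the constants in Lemma~\ref{lem:count}. Let $R_t\le\hK^2$ be the product of
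$\beta_t(\Delta)$ over the $t$-large cells.

\emph{Inner nodes.} We show by induction that a node at depth $t\le T$ has
$|V|\le n_t^4$. This holds at the root. Assume it for a node at depth $t<T$, and
let $\Delta$ be $t$-large. Since $q\le k\le n_{t+1}$, \eqref{eq:large} gives
\[
\log((|V|+1)q^2)=O(\rho^{-1}\log n_{t+1})=O(\Lambda/(\rho k)).
\]
So $s=\Omega(\eta\rho k)\ge k^{1-\eta}$, and Lemma~\ref{lem:count}(ii) applies.
Hence stable points have at most $R_t$ different restrictions to the union $U$ of
the $t$-large cells.

At a restart, the chain rule gives $\sum_ih_i=\log\theta$. Conditioning does not
increase entropy, so $\sum_{i\in U}h_i\le\log R_t$. If $\theta\ge2R_t$, then some
$i\notin U$ has $h_i\ge1/w_t$ and joins $V'$. This can happen at most $w_t$ times,
so such a $\theta$ is never doubled. Thus $\theta\le4R_t$ throughout.

It follows that the node creates at most $8(w_t+1)R_t\le n_{t+1}^2R_t$ children in
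its lifetime. A restart adds at most $2w_t\log\theta$ coordinates. So every child
has $|V'|\le2w_t^2(2\Lambda+2)\le n_{t+1}^4$, which completes the induction.

\emph{Nodes at depth $T$.} Here $|V|\le\Lambda^{8/\rho}$. We check that
$s\ge s(\Delta)$ for every nontrivial cell. If $k<m^{1/\eta}$, then
$q\le(\Lambda+1)^{1/\eta}$, so $s=\Omega_\eta(\Lambda/\log\Lambda)\ge\mu^{1-\eta}$.
If $k\ge m^{1/\eta}$, then $\Lambda\ge\log\kappa\ge\frac m2\log q$. Using
$r\le\sqrt{\Lambda+1}$ and $r/m\le2^{-a}$, we get
\[
r\log((|V|+1)q^2)\le O_\eta(\sqrt\Lambda\log\Lambda)+4r\Lambda/m\le\eta\Lambda,
\]
so $s\ge r$.

The prices of a node are drawn after its subcube is fixed. They are independent
across cells, and conditioning on genericity at most doubles an expectation. By
Lemma~\ref{lem:count}, the expected number of stable points is at most $2R_T$. Here
$R_T$ has a factor $\beta_T(\Delta)$ for each cell that is large at some depth, and
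a factor $\kappa^{1+C_0\sqrt\eta}$ for every other cell. The table never has more
entries than there are stable points.

\emph{The total.} Every counterexample deletes a move, creates a node or adds a
table entry. Since $\prod_{t\ge1}n_t^2\le n_1^4\le n^4$, their expected number is
at most $\hK^{O(\eta)}\prod_{t\le T}R_t$.

Each cell contributes at most $\kappa^{1+C_0\sqrt\eta}$ to the first $R_t$ in which
it appears. If this happens at depth $t<T$, its later contributions multiply to at
most $n_{t+1}^{24k}$. By \eqref{eq:large} this is at most $\kappa^{96}$. It is at
most $\kappa^{96\eta}$ unless $|\Delta|\in[n_{t+1},n_{t+1}^{1/\eta})$.

These intervals are disjoint for different pairs $(t,j)$. So each cell is
exceptional for at most one of the $1/\eta$ offsets. For some offset, the
exceptional cells therefore have $\prod\kappa\le\hK^\eta$. For this offset
$\prod_{t\le T}R_t\le\hK^{1+O(\sqrt\eta)}$.
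\end{proof}

\begin{theorem}[Learning with unknown symmetry]\label{thm:main}
For every $\delta>0$ there are a constant $q_0$ and a randomized algorithm with the
following property. For all $q\ge q_0$, all $n$ and all $f:\Sigma^n\to Y$, it learns
$f$ exactly from membership and equivalence queries. Its expected running time and
number of queries are at most $K^{1+\delta}$, where $K=K(\Aut(f))$. It is given
only $n$ and $q$.
\end{theorem}

\begin{proof}
Write the bound of Lemma~\ref{lem:run} as $\hK^{1+C\sqrt\eta}$. Let $\Lambda$ run
upward through the integers from $\lceil\log q\cdot\log(n+1)\rceil$. By
\eqref{eq:basic}, the starting value is at most $\lceil\log K\rceil$. For each
$\Lambda$ and each offset, start a fresh run, and abandon it after
$8\hK^{1+C\sqrt\eta}$ counterexamples. Stop when an equivalence query is confirmed.

The runs for one value of $\Lambda$ cost $\hK^{1+O(\sqrt\eta)}$. This bound grows
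by a factor of at most $4$ when $\Lambda$ increases by one. Once $\hK\ge K(N)$,
Markov's inequality shows that each value of $\Lambda$ fails with conditional
probability at most $1/8$. So the expected cost is $K(N)^{1+O(\sqrt\eta)}$, which
is $K^{1+O(\sqrt\eta)}$ by \eqref{eq:cells}. Choose $\eta$ small in terms of
$\delta$.
\end{proof}

\subsection{Recovering the subgroup}

\begin{theorem}[Exact discovery]\label{thm:recover}
In the setting of Theorem~\ref{thm:main}, generators of $\Aut(f)$ can be found with
$K^{1+\delta}$ queries and in time $K^{O(1)}$, both in expectation.
\end{theorem}

\begin{proof}
First learn $f$, using a smaller value of $\delta$. We can then evaluate $f$
freely, and test whether $g\in H$ by one equivalence query with $f\circ g$.

Let $H_s\trianglelefteq H$ be generated by the elements that move at most $s$
points. Let $N_s$ be generated by the thin factors with $3r\le s$. Define its cells
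as for $N$, and let $K_s$ be the product of their values $\kappa$. Since
$\alpha\le2\,r!\le\kappa$, we have $K\le K(N_s)\le K_s^2$. Let $s^*=3\max r$ over
the cells of $N$, with $s^*=1$ if $N=1$. Then $N_s=N$ for $s\ge s^*$.

\emph{Computing $H_s$.} We have $H_1=1$. At stage $s\le n$, use successive point
stabilizers to list one tuple from each $H_{s-1}$-orbit of $s$-tuples of distinct
points. Test all $s!$ permutations of each listed tuple. Every permutation that
moves at most $s$ points is $H_{s-1}$-conjugate to a tested one, so this yields $H_s$.

For $s\le s^*$ this takes at most $\sqrt K$ tests. To see this, put
$\Lambda=\log K(N)$, so that $s^*\le3\Lambda^{1/8}$ by \eqref{eq:many}. Consider
the pointwise stabilizer in $H_{s-1}$ of fewer than $s$ points. On a cell with
$3r<s$, the group $H_{s-1}$ contains the thin factor, so at most $(s+2)r$ orbits of
the stabilizer meet the cell. A cell with $3r\ge s$ meets at most $|\Delta|$
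orbits, and $|\Delta|^s\le m^{6r}\le\kappa^{6/a}$. There are at most $\Lambda$
cells. So the number of tests is at most $\Lambda^{O(s)}K(N)^{6/a}\le\sqrt K$.

\emph{Computing $N_s$.} For each accepted permutation $t$, compute by iterated
normal closures the smallest subnormal subgroup $S$ of $H_s$ that contains $t$. It
is generated by the $S$-conjugates of $t$. Check whether the rule of
Lemma~\ref{lem:thin}(b) splits its support into $m\ge(2r)^a$ blocks of size $r$
that $S$ permutes as $A_m$, with $t$ a triple.

If so, let $\varphi$ be this action. Then $P=S[\varphi]=W'$ is a thin factor. Each
triple of $S$, multiplied by a suitable triple of $P$, fixes every block and is
trivial on some block. By Lemma~\ref{lem:thin}(c) it lies in $W$. Thus
$P\le S\le W$, and we obtain $P$ as $S'$. Conversely, if $t$ is a triple of a thin
factor, then $S$ is that factor. So we find every thin factor with $3r\le s$ up to
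conjugacy in $H_s$. Each has at most $n$ conjugates, by Lemma~\ref{lem:nested}.

This gives $N_s$ and its blocks. Identifying the blocks of a cell by any elements
of $P$ exhibits $P$ as $(L\wr S_m)'$, where $L$ is the group induced on a block.
Counting the types by Burnside's lemma over the at most $r!$ elements of $L$ then
gives $K_s$.

Proceed from stage $s$ to stage $s+1$ only if the latter needs at most $K_s$ tests.
As $K_s\ge\sqrt K$, we reach stage $s^*$, and so we stop with $N_s=N$. At most
$nK(N)$ tests are made in total.

\emph{Computing $H$.} The group $H$ permutes the cells of $N$. Call two cells
equivalent if both are trivial, or if they have the same $m$ and $r$ and conjugate
groups $L$. Identify the cells of each class with one model. Modulo $N$, every
element of $H$ has the form $\sigma\tau$. Here $\sigma$ permutes equivalent cells
through these identifications, and $\tau$ acts on each nontrivial cell by one of
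the normalizing permutations in Lemma~\ref{lem:thin}(c). There are at most
$\prod2\,r!^2\le K(N)$ choices of $\tau$, and we try them all.

For each model, take one pattern for each histogram, and translate it by coset
representatives of $W/P$. This gives a set $Y_\Delta$ of at most $\kappa^2$
patterns that meets every $P$-orbit. For a trivial cell put $Y_\Delta=\Sigma$. The
functions $f\circ\sigma$ and $f\circ\tau^{-1}$ are $N$-invariant. So
$\sigma\tau\in H$ if and only if they agree on $\prod_\Delta Y_\Delta$. It remains
to find all permutations $\sigma$ of the axes that carry one explicit table, of
size at most $K(N)^2$, to another.

Encode each table as a hypergraph. Give each cell $\lceil\log|Y_\Delta|\rceil$
vertices, coloured by its class and the bit position. Join them by an edge that
also contains one special marker vertex. Each table entry becomes an edge, formed
by the binary code of its index and the binary code of its label. The label is
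written on $O(\log K)$ further vertices with distinct colours. There are
$O(\log K)$ vertices in all, so the algorithm of \citet{luks} finds the coset of
all suitable $\sigma$ in time $K^{O(1)}$. The resulting elements $\sigma\tau$,
together with $N$, generate $H$.
\end{proof}

\section{DISCUSSION}

\subsection{Functions on $[0,1]^n$}
We return to the domain considered by \citet{karjol23}. A large alphabet now simply
means a small error.

\begin{corollary}\label{cor:lip}
Let $f:[0,1]^n\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_\infty$ and invariant
under $H\le S_n$. Let $q\ge q_0(\delta)$, let $\varepsilon=1/(2q)$, and let
$\mathcal D$ be any distribution. The learner may sample from $\mathcal D$ and
evaluate $f$.
\begin{enumerate}
\item[(a)] Without knowing $H$, it can find $\hat f$ such that
$\mathcal D(|\hat f-f|>\varepsilon)\le\beta$ with probability at least $1-\beta$,
in expected time $O(K(H)^{1+\delta}\beta^{-1}\log(2/\beta))$.
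\item[(b)] If it knows $H$ and reads at most $K(H)/2$ values, then
$\mathbb E\,\mathcal D(|\hat f-f|>\varepsilon)\ge1/4$ for some $f$ and $\mathcal D$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Round each coordinate to the centre of one of $q$ equal intervals. This changes
$f$ by at most $\varepsilon$ and gives an $H$-invariant function on $\Sigma^n$.
Apply Theorem~\ref{thm:main} with a smaller $\delta$. As in \citet{angluin},
replace the $i$-th equivalence query by a test on $O(\beta^{-1}\log(2i/\beta))$
samples. Each sample costs one evaluation and one prediction.

(b) Around each point $y$ of the grid $\{0,\frac1{q-1},\dots,1\}^n$ place the bump
$\pm\bigl(\frac1{2(q-1)}-\|x-y\|_\infty\bigr)_+$, with one independent random sign
for each orbit. Let $\mathcal D$ be uniform on a set of orbit representatives. An
evaluation reveals at most one sign. At a representative with an unrevealed sign,
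the error exceeds $\varepsilon$ with probability at least $1/2$.
\end{proof}

\subsection{Optimality}\label{sec:opt}
\textbf{The exponent.} Give each orbit of a known group $H$ an independent random
bit. Let the equivalence oracle inspect the unrevealed orbits one at a time until
it finds an error. Each query then reveals at most two new bits in expectation. So
exact learning needs $K(H)/2$ queries in expectation.

\textbf{Equivalence queries.} The indicator of a hidden point of
$\{0,1\}^n\subseteq\Sigma^n$ has $K\le(n+1)^{2q}$. Learning it exactly from
membership queries alone takes $\Omega(2^n)$ queries.

\textbf{Membership queries.} We follow the method of \citet{kv} and \citet{ks}. In
the cryptosystem of \citet{regev}, a ciphertext lies in $\mathbb Z_p^{d+1}$ with
$p=d^{O(1)}$, and it is decrypted from the value of a secret linear form. Write
each entry in unary and repeat it $p$ times. Decryption then depends only on the
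number of ones in a secret set $S$ of coordinates. This function is invariant under
$\Sym(S)\times\Sym([n]\setminus S)$, so $K\le(n+1)^{2q}$. Anyone with the public
key can generate labelled examples, up to a negligible decryption error. Hence, for
any fixed $q$, a distribution-free learner that uses only random examples and runs
in time $K^{O(1)}$ would break the system.

\subsection{Limitations}
The constant $q_0(\delta)$ is very large, and we make no claim of practical
efficiency. The labels are assumed to be exact. For small groups such as
$\mathbb Z_n$ we have $K\ge q^n/n$, so the factor $K^\delta$ exceeds the whole
benefit of the symmetry. The learning bound is informative for large groups.

For $q<q_0$, and in particular for Boolean inputs, we can identify the extra
symbols with $0$ and apply Theorem~\ref{thm:main}. The bound then counts the orbits
over $q_0$ symbols. We do not know whether time polynomial in the number of Boolean
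orbits is possible.

\section{CONCLUSION}
We showed that, over large constant alphabets and with queries, an unknown
permutation symmetry can be exploited almost as well as a known one, in both data
and time. No family of subgroups has to be specified in advance, and the group
itself can be recovered exactly. The reason is structural: up to a factor
$K^{\delta}$, all of the saving comes from permuting many small blocks, which is
the kind of symmetry found in set-valued inputs. Small alphabets and approximate
symmetries remain open.

\end{document}
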